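\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vech}{vech}
\allowdisplaybreaks

\title[Gaussian-type inequalities for a diffusion plus noise]{Gaussian-type large deviation inequalities for an ergodic diffusion plus noise without moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An ergodic diffusion is observed at high frequency with additive i.i.d.\ noise of unknown law. We construct quasi-likelihood functions for the diffusion and drift parameters which satisfy Gaussian-type large deviation inequalities, although the noise need not have any moment. Convergence of moments follows for the adaptive maximum-likelihood-type and Bayes-type estimators. Under exponential ergodicity we also obtain a moderate deviation principle, and all moments converge as soon as the time horizon grows faster than the logarithm of the sample size. In general no estimator allows a shorter horizon.
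\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a $d$-dimensional ergodic diffusion solving
\[
\dd X_t=b(X_t,\beta)\,\dd t+a(X_t,\alpha)\,\dd w_t ,
\]
where $w$ is a multidimensional Wiener process independent of $X_0$. The functions $a$ and $b$ are known. The parameters range over bounded, open, convex sets $\Theta_1\subset\R^{m_1}$ and $\Theta_2\subset\R^{m_2}$, and their true values are $\alpha^\star\in\Theta_1$ and $\beta^\star\in\Theta_2$.

The data are
\[
Y_i=X_{ih_n}+\varepsilon_i,\qquad i=0,\dots,n,
\]
where $h_n\to0$ and $T_n:=nh_n\to\infty$. The $\varepsilon_i$ are i.i.d.\ and independent of $(X_0,w)$. Their law is unknown and does not depend on $n$.

Nakakita and Uchida \cite{NU18} analyse quasi-likelihoods built from local means of the data. Their main theorem gives, for the normalised quasi-likelihood ratios $\ZZ_n$, the polynomial-type large deviation inequality (PLDI)
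\begin{equation}\label{PLDI}
P\Big[\sup_{|u|\ge r}\ZZ_n(u)\ge e^{-r}\Big]\le \frac{C(L)}{r^L}\qquad(r,L>0),
\end{equation}
and the convergence of all moments of the adaptive maximum-likelihood-type (ML-type) and Bayes-type estimators. It assumes that the standardised noise has independent components, moments of every order and vanishing odd moments. It also assumes that $T_n$ grows at least like a power of $n$.

Local means were used for this model by Favetto \cite{F14,F16} and in \cite{NU19}. Kaino, Nakakita and Uchida \cite{KNU} extend the results of \cite{NU18} to multi-step estimators, with the same noise condition and a polynomially growing horizon. The underlying quasi-likelihood analysis is due to Yoshida \cite{Y11}. It replaces the exponential inequalities of Ibragimov and Has'minskii \cite{IH} by polynomial ones, which are easier to verify for sampled processes. Polynomial growth of $T_n$ is customary even without noise; see \cite{Y11,UY12} and, recently, \cite{N26}. Divergence-based quasi-likelihoods that resist outliers are studied in \cite{EM25,NS26}. For noisy data on a fixed time interval, efficient estimation is treated by Gloter and Jacod \cite{GJ} and by Ogihara \cite{O18}.

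We improve the main theorem of \cite{NU18} in three respects.
\begin{itemize}
\item \emph{Noise.} No moment is required. Apart from a normalisation of its location and a non-degeneracy condition, the law of the noise is arbitrary.
\item \emph{Tails.} The bound \eqref{PLDI} becomes
\[
P\Big[\sup_{|u|\ge r}e^{\gamma|u|^2}\ZZ_n(u)\ge1\Big]\le Ce^{-cr^2}+C\rho_n ,
\]
where $\rho_n$ reflects the speed of the ergodic theorem for $X$. Under exponential ergodicity $\rho_n=e^{-cT_n}$, the normalised drift estimators are sub-Gaussian uniformly in $n$, and we find the exact exponent in the zone of moderate deviations.
\item \emph{Horizon.} Under exponential ergodicity, \eqref{PLDI} and the convergence of all moments hold as soon as $T_n/\log n\to\infty$. Neither this condition nor the order of the exponent in $e^{-cT_n}$ can be improved in general, whatever the estimator.
\end{itemize}
We use new quasi-likelihoods, and Theorem \ref{thm:opt} shows that the first two improvements are false for those of \cite{NU18}. Under the assumptions of \cite{NU18}, with a positive definite noise variance, nothing is lost by the change. The drift estimators have the same limit law. The estimators of $\alpha$ have the best rate obtained there and a smaller asymptotic covariance (Remark \ref{rem:cov}). We keep the balance condition $nh_n^{3/2}\to0$, which is the weakest one allowed in \cite{NU18}.

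Several ingredients are borrowed. Local M-estimators in place of local means were proposed by Mykland and Zhang \cite{MZ}. Blockwise trigonometric statistics come from Rei\ss\ \cite{R11} and Bibinger et al.\ \cite{BHMR}. Truncation as a route to sub-Gaussian estimates is in the spirit of Catoni \cite{C12}. The passage from a pointwise exponential bound and a weak modulus of continuity to a bound on a supremum follows \cite{IH}. The main new step is Proposition \ref{prop:approx}. It approximates the quasi-likelihoods, with failure probability of order $e^{-T_n}$, by fields that admit exponential supermartingales.

\section{Notation and assumption}

We use the following notation.
\begin{itemize}
\item For matrices, $M^{\otimes2}:=MM^\top$, $M[M']:=\tr(MM'^\top)$ and $\|M\|^2:=M[M]$. The $L^q(P)$-norm under the true law $P$ is $\|\cdot\|_q$. Constants $c,C>0$ do not depend on $n$ and may change from line to line.
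\item $A(x,\alpha):=a(x,\alpha)^{\otimes2}$. An omitted parameter is the true one.
\item $P_t$ is the transition kernel of $X$, and $\nu_T(f):=T^{-1}\int_0^Tf(X_t)\,\dd t$.
\item $N_n:=nh_n^{1/2}$. The rate for $\alpha$ will be $\sqrt{N_n}$.
\item $\tanh$ acts componentwise on vectors. By monotonicity there is a unique $\mu\in\R^d$ with $\E\tanh(\varepsilon_0-\mu)=0$. We put $\eta_i:=\varepsilon_i-\mu$.
\end{itemize}

The first three assumptions concern the latent process.
\begin{itemize}
\item[{[A1]}]
(i) $\inf_{x,\alpha}\det A(x,\alpha)>0$.
(ii) $a$ and $b$ are Lipschitz in $x$, uniformly in the parameters.
(iii) $\sup_t\E|X_t|^q<\infty$ for every $q>0$.
(iv) There is an invariant probability $\nu$ such that $\nu_T(f)\to\nu(f)$ in probability for every bounded measurable $f$.
\item[{[A2]}] The derivatives $\partial_x^j\partial_\alpha^ia$ and $\partial_x^j\partial_\beta^ib$, $i\le4$, $j\le2$, are continuous and bounded by $C(1+|x|)^C$.
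\item[{[A3]}] For all $\alpha$ and $\beta$,
\[
\nu\big(\|A(\cdot,\alpha)-A\|^2\big)\ge c|\alpha-\alpha^\star|^2,\qquad
\nu\big(|b(\cdot,\beta)-b|^2\big)\ge c|\beta-\beta^\star|^2 .
\]
\end{itemize}
By [A1], $\nu$ has all moments. By [A2], $a$ and $b$ extend continuously to the closures of the parameter sets. The speed of the ergodic theorem is controlled by one of two conditions.
\begin{itemize}
\item[{[P]}] For every bounded Lipschitz $g$ with $\nu(g)=0$ there is $G\in C^2$ with $\mathcal LG=-g$ such that $G$ and $\partial G$ have polynomial growth. Here $\mathcal L$ is the generator of $X$.
\item[{[E]}] $\|P_t(x,\cdot)-\nu\|_{\mathrm{TV}}\le M(x)e^{-ct}$ for all $x$ and $t$, where $M$ is finite and $\E M(X_0)<\infty$.
\end{itemize}

\begin{remark}
Conditions [A1]--[A3] and [P] follow from the assumptions of \cite{NU18}. For [A3], note that the integrands in their identifiability conditions are at most $C(1+|x|)^C$ times ours, and use [A2] and the Cauchy--Schwarz inequality. Given [A1](i)--(ii), condition [E] holds for example if $A$ is bounded, $x^\top b(x)\le-c|x|$ for large $|x|$, and $X_0$ has an exponential moment \cite{V87,MT}.
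\end{remark}

The next assumption fixes the location of the noise. The statistician knows which case holds.
\begin{itemize}
\item[{[A4]}] Either (i) $\mu=0$, or (ii) $\E|\varepsilon_0|^2<\infty$ and $\E\varepsilon_0=0$.
\end{itemize}
Every law on $\R^d$ has exactly one translate satisfying (i), and every law with symmetric marginals satisfies (i). Some normalisation is needed: for an Ornstein--Uhlenbeck process with unknown mean, a shift of the noise cannot be told from a shift of the process.

The last assumptions concern the sampling scheme and two tuning sequences.
\begin{itemize}
\item[{[A5]}] $T_n\to\infty$ and $nh_n^{3/2}\to0$. The integers $R_n\to\infty$ satisfy $R_n^C(T_n^{-1}+nh_n^{3/2})\to0$ for every $C$.
\item[{[A6]}] The maps $\phi_n\in C^3(\R^d;\R^d)$ satisfy $\sup_y|\partial^i\phi_n(y)|\le R_n^C$ for $0\le i\le3$ and large $n$. The matrices $D_n:=\E\,\partial\phi_n(\eta_0)$ and $V_n:=\Var\phi_n(\eta_0)$ converge to invertible limits $D$ and $V$.
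\end{itemize}
We put $\Sigma:=D^{-1}V(D^{-1})^\top$.

\begin{remark}\label{rem:phi}
One may take $R_n=\lceil\log(2+\min\{T_n,(nh_n^{3/2})^{-1}\})\rceil$. The choice $\phi_n=\tanh$ satisfies [A6] unless $\tanh\eta_0$ lies in a hyperplane almost surely. This covers every non-constant noise when $d=1$, and every law with an absolutely continuous part. For symmetric noise, or under [A4](ii), it can always be arranged by adding a small Gaussian noise to the data. If $\Lambda:=\Var\varepsilon_0$ exists and is positive definite, then $\phi_n=R_n\tanh(\cdot/R_n)$ satisfies [A6] with $\Sigma=\Lambda$.
\end{remark}

\section{Quasi-likelihood analysis}

We take $n$ large and drop it from $h,T,N,R$ and $\phi$. Put
\[
p:=\lceil Rh^{-1/2}\rceil,\qquad \Delta:=ph,\qquad k:=\lfloor n/p\rfloor,\qquad I_j:=\{jp,\dots,jp+p-1\}.
\]
For $0\le j\le k-1$, the local M-estimator $\xi_j$ is the unique solution of
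\[
\sum_{i\in I_j}\tanh(Y_i-\xi_j)=0 .
\]
Unless stated otherwise, sums over $j$ run from $1$ to $k-2$, and sums over $l$ from $1$ to $R^2$. Define weights and weighted residual means by
\[
\omega_j:=1\wedge\Big(2-\frac{|\xi_{j-1}|}{R}\Big)_+,\qquad
\mathbb M(g):=\frac{\sum_j\omega_j\sum_{i\in I_j}g(Y_i-\xi_{j-1})}{p\sum_j\omega_j}.
\]
Let $\hat D:=\mathbb M(\partial\phi)$ and $\hat V:=\mathbb M(\phi^{\otimes2})-\mathbb M(\phi)^{\otimes2}$. Let $\hat\mu:=0$ under [A4](i), and $\hat\mu:=-\mathbb M\big(h^{-1/2}\tanh(h^{1/2}\,\cdot)\big)$ under [A4](ii). With $\hat x_j:=\xi_{j-1}-\hat\mu$, set
\begin{gather*}
c_l(i):=\sqrt{\tfrac2p}\cos\frac{\pi l(i-jp+1/2)}{p}\quad(i\in I_j),\qquad
\lambda_l:=\frac{2}{\sqrt h}\sin\frac{\pi l}{2p},\\
U_{j,l}:=-\lambda_l\sum_{i\in I_j}c_l(i)\phi(Y_i-\xi_{j-1}),\qquad
\hat S_{j,l}(\alpha):=\hat DA(\hat x_j,\alpha)\hat D^\top+\lambda_l^2\hat V .
\end{gather*}
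The quasi-likelihood functions are
\begin{align*}
\HH_1(\alpha)&:=-\frac12\sum_j\omega_j\sum_l\Big(\hat S_{j,l}(\alpha)^{-1}\big[U_{j,l}^{\otimes2}\big]+\log\det\hat S_{j,l}(\alpha)\Big),\\
\HH_2(\beta;\alpha)&:=-\frac1{2\Delta}\sum_j\omega_jA(\hat x_j,\alpha)^{-1}\Big[\big(\xi_{j+1}-\xi_j-\Delta b(\hat x_j,\beta)\big)^{\otimes2}\Big].
\end{align*}
Both are set to zero if all weights vanish or $\hat D$ is singular.

The adaptive ML-type estimators $\hat\alpha_n$ and $\hat\beta_n$ are measurable maximisers of $\HH_1$ on $\overline\Theta_1$ and of $\HH_2(\cdot;\hat\alpha_n)$ on $\overline\Theta_2$. For continuous priors $\pi_1,\pi_2$ that are bounded and bounded away from zero, the adaptive Bayes-type estimators are
\[
\tilde\alpha_n:=\frac{\int_{\Theta_1}\alpha\, e^{\HH_1(\alpha)}\pi_1(\alpha)\,\dd\alpha}{\int_{\Theta_1}e^{\HH_1(\alpha)}\pi_1(\alpha)\,\dd\alpha},\qquad
\tilde\beta_n:=\frac{\int_{\Theta_2}\beta\, e^{\HH_2(\beta;\tilde\alpha_n)}\pi_2(\beta)\,\dd\beta}{\int_{\Theta_2}e^{\HH_2(\beta;\tilde\alpha_n)}\pi_2(\beta)\,\dd\beta}.
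\]
Let $(\alpha_n,\beta_n)$ stand for either $(\hat\alpha_n,\hat\beta_n)$ or $(\tilde\alpha_n,\tilde\beta_n)$. The normalised errors and the statistical random fields are
\begin{align*}
u_{1,n}&:=\sqrt N(\alpha_n-\alpha^\star),&\ZZ_{1,n}(u)&:=\exp\big(\HH_1(\alpha^\star+u/\sqrt N)-\HH_1(\alpha^\star)\big),\\
u_{2,n}&:=\sqrt T(\beta_n-\beta^\star),&\ZZ_{2,n}(u)&:=\exp\big(\HH_2(\beta^\star+u/\sqrt T;\alpha_n)-\HH_2(\beta^\star;\alpha_n)\big).
\end{align*}
The fields are defined on $\mathbb U_1:=\sqrt N(\overline\Theta_1-\alpha^\star)$ and $\mathbb U_2:=\sqrt T(\overline\Theta_2-\beta^\star)$. The information matrix is $\Gamma:=\mathrm{diag}(\Gamma_1,\Gamma_2)$, where $\Gamma_i:=\nu(\mathcal I_i)$ and
\begin{align*}
\mathcal I_1(x)[v^{\otimes2}]&:=\frac1{2\pi}\int_0^\infty\tr\Big\{\big((A(x)+\lambda^2\Sigma)^{-1}\partial_\alpha A(x)[v]\big)^2\Big\}\dd\lambda,\\
\mathcal I_2(x)&:=\partial_\beta b(x)^\top A(x)^{-1}\partial_\beta b(x).
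\end{align*}
Letting $(\alpha,\beta)\to(\alpha^\star,\beta^\star)$ in [A3] shows that $\Gamma$ is positive definite.

When $\E|\varepsilon_0|^4<\infty$ we also estimate $\Lambda=\Var\varepsilon_0$, by
\[
\hat\Lambda_n:=\frac1{2n}\sum_{i=1}^n(Y_i-Y_{i-1})^{\otimes2}\mathbf 1_{\{|Y_i-Y_{i-1}|\le n^{1/4}\}} .
\]
In that case let $u_{0,n}:=\sqrt n\vech(\hat\Lambda_n-\Lambda)$ and $W:=\Var d_1$, where $\bar\varepsilon_i:=\varepsilon_i-\E\varepsilon_i$ and
\[
d_i:=\vech\Big(\bar\varepsilon_i^{\otimes2}-\Lambda-\tfrac12\big(\bar\varepsilon_i\bar\varepsilon_{i-1}^\top+\bar\varepsilon_{i-1}\bar\varepsilon_i^\top\big)\Big).
\]

\begin{theorem}\label{thm:main}
Assume \textup{[A1]--[A6]}, and \textup{[P]} or \textup{[E]}. The following statements hold for both the ML-type and the Bayes-type estimators.
\begin{enumerate}
\item There are $\gamma,c,C>0$ such that, for $i=1,2$, all $n$ and all $r>0$,
\[
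P\Big[\sup_{u\in\mathbb U_i,\,|u|\ge r}e^{\gamma|u|^2}\ZZ_{i,n}(u)\ge1\Big]+P\big[|u_{i,n}|\ge r\big]\le Ce^{-cr^2}+C\rho_n .
\]
Under \textup{[P]}, $\rho_n=T_n^{-L}$ for any $L>0$, with $C$ depending on $L$. Under \textup{[E]}, $\rho_n=e^{-cT_n}$, and for $i=2$ this term may be omitted.

\item $(u_{1,n},u_{2,n})$ converges in law to $(\zeta_1,\zeta_2)\sim N(0,\Gamma^{-1})$. Suppose in addition that
\[
\textup{[P]}\text{ holds and }T_n\ge n^\epsilon\text{ for some }\epsilon>0\text{ and large }n,\quad\text{or}\quad
\textup{[E]}\text{ holds and }\frac{T_n}{\log n}\to\infty .
\]
Then both fields satisfy \eqref{PLDI}, and
\[
\E f(u_{1,n},u_{2,n})\to\E f(\zeta_1,\zeta_2)
\]
for every continuous $f$ of polynomial growth. In the second case there is $c>0$ such that $|f(u_1,u_2)|\le C(1+|u_1|)^Ce^{c|u_2|^2}$ suffices. If $\E|\varepsilon_0|^4<\infty$, then $f$ may also depend, with polynomial growth, on $u_{0,n}$. The limit of $u_{0,n}$ is $\zeta_0\sim N(0,W)$, independent of $(\zeta_1,\zeta_2)$.

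\item Assume \textup{[E]}. Let $r_n\to\infty$ with $r_n\le T_n^\kappa$ for some $\kappa<1/2$. Then $(u_{1,n},u_{2,n})/r_n$ satisfies the large deviation principle with speed $r_n^2$ and rate function $\frac12\Gamma[u^{\otimes2}]$.
\end{enumerate}
\end{theorem}

The second theorem shows that the horizon condition is sharp and that the quasi-likelihoods had to be changed.

\begin{theorem}\label{thm:opt}
Let $d=1$, $X_0=0$, $b(x,\beta)=-\beta x$, $\Theta_2=(1,3)$, $\beta^\star=2$ and $T_n\to\infty$.
\begin{enumerate}
\item Let $\Theta_1=(0,3)$ and $a(x,\alpha)=\sqrt{1+\alpha g(x)}$, where $g\ge0$ is smooth, not identically zero and supported in $[1,2]$. This model satisfies \textup{[A1]--[A3]} and \textup{[E]}. For every noise law, every estimator $\check\alpha_n$ and large $n$,
\[
\max_{\alpha\in\{1,2\}}P_\alpha\big[|\check\alpha_n-\alpha|\ge1/2\big]\ge e^{-CT_n}.
\]
If all moments of $\sqrt{N_n}(\check\alpha_n-\alpha)$ are bounded under $P_\alpha$ for $\alpha=1,2$, then $T_n/\log n\to\infty$.
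\item Let $\Theta_1=(1,3)$ and $a(x,\alpha)=\sqrt\alpha$, and let the noise be centred with finite variance. For large $n$, the ML-type drift estimator $\beta_n^{\mathrm{NU}}$ of \cite{NU18} satisfies
\[
P\big[|\beta_n^{\mathrm{NU}}-\beta^\star|\ge1\big]\ge\tfrac12P\big[|\varepsilon_0|>2n^4\big].
\]
Suppose $T_n\ge n^\epsilon$. Then all moments of $\sqrt{T_n}(\beta_n^{\mathrm{NU}}-\beta^\star)$ are bounded only if the noise has all moments. For symmetrised log-normal noise this sequence is not uniformly sub-Gaussian.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:cov}
The best rate for $\alpha$ in \cite{NU18} is $\sqrt{N_n}$. With $B_i:=(A+3\Lambda)^{-1}(\partial_{\alpha_i}A)(A+3\Lambda)^{-1}$, the corresponding asymptotic covariance is $\mathcal J^{-1}\mathcal W\mathcal J^{-1}$, where
\[
\mathcal J_{ij}=\tfrac12\nu\big(\tr B_i\partial_{\alpha_j}A\big),\quad
\mathcal W_{ij}=\tfrac9{16}\nu\big(\tr(B_iAB_jA+4B_iAB_j\Lambda+12B_i\Lambda B_j\Lambda)\big).
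\]
Take $\Sigma=\Lambda$ as in Remark \ref{rem:phi}, and put $S:=A+\lambda^2\Lambda$. On symmetric matrix functions of $(x,\lambda)$ use the inner product $\frac1{2\pi}\int_0^\infty\nu(\tr FSGS)\,\dd\lambda$. The families $S^{-1}(\partial_{\alpha_i}A)S^{-1}$ and $\sqrt{\pi/2}\,e^{-\lambda^2/8}B_i$ have Gram matrices $\Gamma_1$ and $\frac{4\sqrt\pi}9\mathcal W$, and their cross products form $\mathcal J$. Hence
\[
\Gamma_1^{-1}\le\tfrac{4\sqrt\pi}{9}\,\mathcal J^{-1}\mathcal W\mathcal J^{-1},\qquad \tfrac{4\sqrt\pi}9<0.79 .
\]
For $d=1$ we have $\mathcal I_1=(\partial_\alpha A)^{\otimes2}/(8A^{3/2}\Sigma^{1/2})$, the expression found in \cite{GJ} for Gaussian noise of variance $\Sigma$.
\end{remark}

\subsection{Evaluation for local M-estimators}

We write $x\lesssim y$, or $x=O(y)$, if $|x|\le R^Cy$ for large $n$. The exponent $C$ does not depend on $n$, on the indices, on the order $q$ of a norm, or on the parameters. By [A5],
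\[
\lambda_l+\lambda_l^{-1}\lesssim1,\quad p^{-1}\le h^{1/2}\le\Delta\lesssim h^{1/2},\quad kh^{1/2}\le T\le\sqrt N,\quad \frac{kR}{N}\to1,\quad\frac{k\Delta}{T}\to1 .
\]
Also $\lambda_l\le\pi l/R$, and the ratio of the two sides tends to one uniformly in $l\le R^2$.

The first lemma reduces identifiability to the time spent in finitely many balls.

\begin{lemma}\label{lem:balls}
There are finitely many open balls $B(x_s,\sigma)$ and constants $c,\delta>0$ with the following properties.
\begin{enumerate}
\item[(i)] For each $\alpha\in\overline\Theta_1$ there is $s$ such that $\|A(x,\alpha)-A(x)\|\ge c|\alpha-\alpha^\star|$ on $B(x_s,2\sigma)$. The same holds for $b$ and $\beta$.
\item[(ii)] The event $\mathcal O_n:=\{\min_s\nu_T(B(x_s,\sigma))\ge\delta\}$ satisfies $P[\mathcal O_n^c]\le C\rho_n$.
\end{enumerate}
Moreover, under \textup{[E]}, for measurable $|g|\le1$ and $0<\epsilon\le1$,
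\begin{equation}\label{hoeff}
P\big[|\nu_T(g)-\nu(g)|>\epsilon\big]\le Ce^{-c\epsilon^2T}.
\end{equation}
\end{lemma}

\begin{proof}
The quotients $\|A(\cdot,\alpha)-A\|/|\alpha-\alpha^\star|$ and $|b(\cdot,\beta)-b|/|\beta-\beta^\star|$ are bounded by $C(1+|x|)^C$ and are equicontinuous on compact sets. By [A3] there is a compact subset of the support of $\nu$ on which each of them has maximum at least $2c$. Cover it by small balls centred in it. This gives (i), and each ball has positive $\nu$-measure.

Under [P], take a Lipschitz $g$ with $0\le g\le\mathbf 1_{B(x_s,\sigma)}$ and $\nu(g)>0$, and solve $\mathcal LG=\nu(g)-g$. It\^o's formula and the Burkholder--Davis--Gundy (BDG) inequality give $\|\nu_T(g)-\nu(g)\|_q\le C(q)T^{-1/2}$ for all $q$. This yields (ii).

Under [E], (ii) follows from \eqref{hoeff}. To prove \eqref{hoeff} we use \cite[Theorem 2]{DG}. It implies that a stationary, irreducible, aperiodic, geometrically ergodic chain $(X_m)$ with law $\nu$ satisfies
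\[
P\Big[\Big|\sum_{m<m'}\big(f(X_m)-\nu(f)\big)\Big|>t\Big]\le2e^{-ct^2/m'}\qquad(|f|\le1,\ t>0,\ m'\ge1).
\]
Apply this to the unit skeleton of $X$ and to $f=\int_0^1P_tg\,\dd t$. Apply Azuma's inequality to the martingale differences $\int_m^{m+1}g(X_t)\,\dd t-f(X_m)$. This proves \eqref{hoeff} for the stationary process. In general, discard the interval $[0,\epsilon T/8]$. By [E], the law of the rest of the path is within $Ce^{-c\epsilon T}$ of the stationary law in total variation.
\end{proof}

We write $Z\prec y$ if $P[\{|Z|>R^Cy\}\cap\mathcal O_n]\le Ce^{-T}$ for some $C$. This relation is preserved by finite sums and products. By Markov's inequality it follows from $\|Z\|_T\lesssim y$, where $\|\cdot\|_T$ is the $L^q$-norm with $q=T$.

Next we replace $X$ by a process with bounded coefficients. Let $\varsigma$ be smooth and non-decreasing on $[0,\infty)$, equal to the identity on $[0,1]$, constant on $[2,\infty)$, and such that $\varsigma(s)\le s$. Put
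\[
R':=6\sqrt d\,R,\qquad \Pi(x):=R'\varsigma(|x|/R')\,x/|x|,\qquad\bar X_t:=\Pi(X_t),
\]
with $\Pi(0):=0$. We have $|\partial^i\Pi(x)|\le CR'(R'+|x|)^{-i}$ for $i\le2$, and $a,b$ grow at most linearly. Hence $\dd\bar X_t=\bar b_t\,\dd t+\bar a_t\,\dd w_t$ with $|\bar X_t|+|\bar b_t|+\|\bar a_t\|\le CR$. For $|z|\le3R$,
\begin{equation}\label{taylor}
\bar b_t=b(z)+O(|\bar X_t-z|),\qquad \bar a_t=a(z)+\partial_xa(z)[\bar X_t-z]+O(|\bar X_t-z|^2).
\end{equation}
Indeed, this is Taylor's formula if $|X_t|<R'$, and otherwise $|\bar X_t-z|\ge1$.

For $0\le j\le k-1$ let $t_j$ be the zero of
\[
\Xi_j(t):=\frac1p\sum_{i\in I_j}\tanh(\bar X_{ih}-\bar X_{j\Delta}+\eta_i-t),
\]
and let $e_j$ be its projection on $[-1,1]^d$. Put
\[
z_{j+1}:=\bar X_{j\Delta}+e_j,\qquad \chi(z):=1\wedge(2-|z+\mu|/R)_+ .
\]
When working on the block $[j\Delta,(j+1)\Delta]$ we write $y_t:=\bar X_t-z_j$, and $y_j^*$ is the supremum of $|y_t|$ over the block. Let
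\[
\cH_j:=\sigma(X_0;\ w_s,\ s\le j\Delta;\ \varepsilon_i,\ i<jp),\qquad\cH_{-1}:=\cH_0 .
\]
Then $z_j$ is $\cH_j$-measurable. The conditional expectation and conditional $L^q$-norm given $\cH_j$ are $\E_j$ and $\|\cdot\|_{q|j}$. We call a function of $z$ \emph{tame} if it vanishes for $|z|>3R$ and if its supremum and its Lipschitz constant are $O(1)$. The function $\chi$ is tame.

\begin{lemma}\label{lem:pilot}
\textup{(i)} For $q\ge1$, tame $G$ and $t\in[j\Delta,(j+1)\Delta]$,
\begin{gather*}
\|e_j\|_{q|j}+\|y_j^*\|_{q|j-1}+\|z_{j+1}-z_j\|_{q|j-1}\lesssim\sqrt q\,h^{1/4},\\
|\E_je_j|+\big|\E_{j-1}[G(z_j)y_t]\big|\lesssim h^{1/2}.
\end{gather*}
\textup{(ii)} Outside an event of probability at most $Ce^{-T}$ the following hold. For $1\le j\le k-2$ we have $\omega_j=\chi(z_j)$. If $\omega_j\ne0$, then $X=\bar X$ on $[(j-1)\Delta,(j+2)\Delta]$ and $\xi_{i-1}=z_i+\mu$ for $i=j,j+1,j+2$. If $\mathcal O_n$ occurs, each ball $B(x_s,2\sigma)$ contains $z_j$ for at least $\delta k/2$ of these indices $j$.
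\end{lemma}

\begin{proof}
(i) We work with one coordinate. Let $o_j$ be the supremum of $|\bar X_t-\bar X_{j\Delta}|$ over the block. The function $t\mapsto\E\tanh(\eta_0-t)$ vanishes at $0$, and its derivative is at most $-c$ on $[-1,1]$. For $0<s\le1$, the event $t_j\ge s$ is the event $\Xi_j(s)\ge0$, and it implies
\[
o_j+\frac1p\sum_{i\in I_j}\big(\tanh(\eta_i-s)-\E\tanh(\eta_0-s)\big)\ge cs .
\]
The event $t_j\le-s$ is treated symmetrically. Hoeffding's inequality and the exponential inequality for continuous martingales give
\begin{equation}\label{pilottail}
P\big[|t_j|\vee o_j\ge s\,\big|\,\cH_j\big]\le C\exp\big(-s^2R^{-C}h^{-1/2}\big),\qquad0<s\le1 .
\end{equation}
For $o_j$ alone this holds for all $s>0$. The bounds on the norms follow.

By Taylor's formula,
\[
\Xi_j(e_j)=\frac1p\sum_{i\in I_j}\Big(\tanh\eta_i+(\tanh'\eta_i)(\bar X_{ih}-\bar X_{j\Delta}-e_j)\Big)+O(o_j^2+e_j^2).
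\]
The left side vanishes unless $|e_j|=1$, so its modulus is at most $e_j^2$. Now apply $\E_j$. We have $\E\tanh\eta_0=0$, the noise is independent of $X$, and $\E_j(\bar X_{ih}-\bar X_{j\Delta})=O(h^{1/2})$. The block average of $\tanh'\eta_i$ is within $p^{-1/2}$ of the constant $\E\tanh'\eta_0>0$ in $L^2$. Thus $\E_je_j=O(h^{1/2})$, and so $\E_{j-1}y_t=O(h^{1/2})$. The last bound follows from $G(z_j)=G(\bar X_{(j-1)\Delta})+O(|e_{j-1}|)$.

(ii) Take $s=1/R$ in \eqref{pilottail}. For large $n$ we have $k\le1/h$ and $R^{-C}h^{-1/2}\ge T+\log(1/h)$. So, outside an event of probability $Ce^{-T}$, all $|t_j|$ and $o_j$ are at most $C/R$. Then $e_j=t_j$ and $y_j^*\le C/R$.

If $|X|\le R'$ on $[(j-1)\Delta,(j+2)\Delta]$, the assertions about $\omega_j$ and the $\xi_{i-1}$ follow from the definitions. Otherwise some coordinate of $\bar X$ keeps its sign and has modulus at least $5R$ on this interval. The same coordinate of $X$ has the same sign and no smaller modulus. An M-estimator is non-decreasing in each observation. Hence both $|z_j+\mu|$ and $|\xi_{j-1}|$ exceed $2R$, and $\omega_j=\chi(z_j)=0$.

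Finally, if $X$ visits $B(x_s,\sigma)$ during block $j$, then $z_j\in B(x_s,2\sigma)$. On $\mathcal O_n$ this happens for at least $\delta T/\Delta-3$ of the indices $1,\dots,k-2$.
\end{proof}

All remainders will be handled by one lemma. We call an array $(Z_j)$ of at most $k$ variables \emph{small} if $Z_j$ is $\cH_{j+1}$-measurable and
\[
\|Z_j\|_{q|j-2}\lesssim q\quad(q\ge1),\qquad\|Z_j\|_{4|j-2}\lesssim h^{1/4},\qquad|\E_{j-2}Z_j|\lesssim h^{1/2}.
\]
All three bounds hold if $\|Z_j\|_{q|j-2}\lesssim qh^{1/2}$.

\begin{lemma}\label{lem:small}
If $(Z_j)$ is small, then $\|\sum_jZ_j\|_T\lesssim T$. If $Z_j(\theta)$ is $C^1$ in $\theta\in\Theta_1\times\Theta_2$, and $(Z_j(\theta))$ and $(\partial_\theta Z_j(\theta))$ are small uniformly in $\theta$, then $\|\sup_\theta|\sum_jZ_j(\theta)|\|_T\lesssim T$.
\end{lemma}

\begin{proof}
We may assume that $Z_j$ is real. Let $Z_j':=Z_j-\E_{j-2}Z_j$, and let $s:=R^{-C}$ with $C$ large. The bound $e^x\le1+x+x^2e^{|x|}$ and the Cauchy--Schwarz inequality give $\E_{j-2}e^{\pm sZ_j'}\le\exp(h^{1/2})$. The sum $Z'$ of the $Z_j'$ over one residue class modulo $3$ therefore satisfies $\E e^{s|Z'|}\le2e^T$. Since $x^T\le(T/e)^Te^x$ for $x\ge0$, we get $\|Z'\|_T\le2T/s$. The conditional means contribute $O(kh^{1/2})=O(T)$. The second claim follows from the embedding of $W^{1,m_1+m_2+1}(\Theta_1\times\Theta_2)$ in the bounded continuous functions and from Minkowski's integral inequality.
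\end{proof}

\begin{lemma}\label{lem:nuis}
$|\hat\mu-\mu|+\|\hat D-D_n\|+\|\hat V-V_n\|\prec h^{1/2}$.
\end{lemma}

\begin{proof}
Let $g$ be a component of $\phi$, $\partial\phi$ or $\phi^{\otimes2}$, or, under [A4](ii), of $h^{-1/2}\tanh(h^{1/2}\,\cdot)$. In each case
\[
|g|\lesssim h^{-1/2},\qquad|\partial g|+|\partial^2g|\lesssim1,\qquad\sup_y\Var g(y+\eta_0)\lesssim1 .
\]
Put $\bar g(y):=\E g(y+\eta_0)$. On the event of Lemma \ref{lem:pilot}(ii), $(\mathbb M(g)-\bar g(0))\sum_j\omega_j$ equals
\[
\sum_j\frac{\chi(z_j)}p\sum_{i\in I_j}\big(g(y_{ih}+\eta_i)-\bar g(y_{ih})\big)+\sum_j\frac{\chi(z_j)}p\sum_{i\in I_j}\big(\bar g(y_{ih})-\bar g(0)\big).
\]
Given $X$, the first term is a martingale indexed by $i$. Its increments are $O(1)$ and its total conditional variance is $O(n/p^2)=O(T)$. It is $\prec T$ by Bernstein's inequality for martingales. The second term is the sum over $j$ of a small array, by Taylor's formula and Lemma \ref{lem:pilot}(i). On $\mathcal O_n$ we have $\sum_j\omega_j\ge\delta k/2$. Hence $\mathbb M(g)-\bar g(0)\prec T/k\lesssim h^{1/2}$. For the last choice of $g$, the inequality $|\tanh x-x|\le x^2$ shows that $\bar g(0)$ is within $Ch^{1/2}$ of the corresponding component of $\E\eta_0=-\mu$.
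\end{proof}

We turn to the statistics $U_{j,l}$. Put
\[
\Phi(y):=\E\phi(y+\eta_0),\qquad\psi_i(y):=\phi(y+\eta_i)-\Phi(y),\qquad\mathcal V(y):=\E\psi_0(y)^{\otimes2}.
\]
The functions $g_l(t):=\sqrt{2/\Delta}\,\sin(\pi l\lceil(t-j\Delta)/h\rceil/p)$ are orthonormal in $L^2$ of block $j$, and the vectors $c_l$ are orthonormal in $\R^{I_j}$. With integrals taken over block $j$, define
\begin{align*}
\bar U_{j,l}&:=-\lambda_l\sum_{i\in I_j}c_l(i)\phi(y_{ih}+\eta_i),\\
U^\circ_{j,l}&:=D_na(z_j)\int g_l\,\dd w-\lambda_l\sum_{i\in I_j}c_l(i)\psi_i(0).
\end{align*}
On the event of Lemma \ref{lem:pilot}(ii), $U_{j,l}=\bar U_{j,l}$ whenever $\omega_j\neq0$. Given $\cH_j$, the $U^\circ_{j,l}$ are centred and uncorrelated. Their covariance matrices are $S_l(z_j,\alpha^\star)$, where
\[
S_l(z,\alpha):=D_nA(z,\alpha)D_n^\top+\lambda_l^2V_n .
\]
By [A1](i), [A2] and [A6],
\begin{equation}\label{Slower}
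S_l(z,\alpha)\ge c(1+|z|)^{-C}(1+\lambda_l^2)\,\mathrm{Id} .
\end{equation}

\begin{lemma}\label{lem:spectral}
We have $\|\bar U_{j,l}\|_{q|j}+\|U^\circ_{j,l}\|_{q|j}\lesssim\sqrt q$. For every tame matrix function $G$, the array $G(z_j)[\bar U_{j,l}^{\otimes2}-(U_{j,l}^\circ)^{\otimes2}]$ is small.
\end{lemma}

\begin{proof}
Summation by parts gives $-\lambda_l\sum_ic_l(i)\Phi(y_{ih})=\int g_l\,\dd\Phi(y_t)$. By It\^o's formula, $\bar U_{j,l}=U^w+U^b+U^\varepsilon$, where
\begin{gather*}
U^w:=\int g_l\,\partial\Phi(y_t)\bar a_t\,\dd w_t,\qquad U^\varepsilon:=-\lambda_l\sum_ic_l(i)\psi_i(y_{ih}),\\
U^b:=\int g_l\Big(\partial\Phi(y_t)\bar b_t+\tfrac12\partial^2\Phi(y_t)[\bar a_t^{\otimes2}]\Big)\dd t .
\end{gather*}
The bracket of $U^w$ is $O(1)$, and $U^b=O(h^{1/4})$. Given $\cH_j$ and $w$, the $\psi_i(y_{ih})$ are independent, centred and $O(1)$. This gives the bound on $\|\bar U_{j,l}\|_{q|j}$, and the same argument applies to $U^\circ_{j,l}$.

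For the second claim we work on $\{|z_j|\le3R\}$. The BDG inequality and \eqref{taylor} give $\|\bar U_{j,l}-U^\circ_{j,l}\|_{8|j}\lesssim h^{1/4}+\|y_j^*\|_{8|j}$. With Lemma \ref{lem:pilot}(i), this proves the first two conditions of smallness.

It remains to bound the conditional mean. The term $U^\varepsilon$ is conditionally uncorrelated with $U^w+U^b$. Moreover $\E_jU^w=0$, and by \eqref{taylor} $U^b$ differs from an $\cH_j$-measurable vector by $O(h^{1/4}y_j^*)$. Therefore
\begin{align*}
\E_j\bar U_{j,l}^{\otimes2}={}&\int g_l^2\,\E_j\big(\partial\Phi(y_t)\bar a_t\big)^{\otimes2}\dd t+\lambda_l^2\sum_ic_l(i)^2\,\E_j\mathcal V(y_{ih})\\
&+O\big(h^{1/2}+\E_j(y_j^*)^2\big).
\end{align*}
Expand $(\partial\Phi(y_t)\bar a_t)^{\otimes2}$ and $\mathcal V(y_{ih})$ to first order in $y$, using \eqref{taylor}. The remainders are $O((y_j^*)^2)$. The weights $g_l^2\,\dd t$ and $c_l(i)^2$ have total mass one, so the constant terms add up to $S_l(z_j,\alpha^\star)=\E_j(U^\circ_{j,l})^{\otimes2}$. After multiplication by $G(z_j)$, the linear terms have tame coefficients. By Lemma \ref{lem:pilot}(i), their expectation given $\cH_{j-1}$ is $O(h^{1/2})$, and so is that of $(y_j^*)^2$.
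\end{proof}

\subsection{LAN, exponential bounds and proof of the main theorem}

Write $\chi_j:=\chi(z_j)$ and $w_{[j]}:=w_{(j+1)\Delta}-w_{j\Delta}$. We compare the quasi-likelihoods with
\begin{align*}
\HH_1^\circ(\alpha)&:=-\frac12\sum_j\chi_j\sum_l\Big(S_l(z_j,\alpha)^{-1}\big[(U^\circ_{j,l})^{\otimes2}\big]+\log\det S_l(z_j,\alpha)\Big),\\
\HH_2^\circ(\beta;\alpha)&:=-\frac1{2\Delta}\sum_j\chi_jA(z_j,\alpha)^{-1}\Big[\big(\Delta b(z_j)+a(z_j)w_{[j]}-\Delta b(z_j,\beta)\big)^{\otimes2}\Big].
\end{align*}
The corresponding local fields are
\[
\ell_1(u):=\HH_1^\circ(\alpha^\star+u/\sqrt N)-\HH_1^\circ(\alpha^\star),\quad
\ell_2(u):=\HH_2^\circ(\beta^\star+u/\sqrt T;\alpha^\star)-\HH_2^\circ(\beta^\star;\alpha^\star).
\]

\begin{proposition}\label{prop:approx}
There are numbers $\epsilon_n\to0$ and events $\Omega_n\subset\mathcal O_n$ with $P[\mathcal O_n\setminus\Omega_n]\le Ce^{-T}$ such that the following holds on $\Omega_n$. The conclusions of Lemma \ref{lem:pilot}\textup{(ii)} are valid, and
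\[
\sup_{u\in\mathbb U_i}\big|\partial_u\big(\log\ZZ_{i,n}(u)-\ell_i(u)\big)\big|\le\epsilon_n
\]
for $i=1$. If also $|u_{1,n}|\le\sqrt T$, the same bound holds for $i=2$.
\end{proposition}

\begin{proof}
We prove
\begin{gather}
\sup_\alpha|\partial_\alpha\HH_1(\alpha)-\partial_\alpha\HH_1^\circ(\alpha)|\prec T,\label{app1}\\
\sup_{|\alpha-\alpha^\star|\le h^{1/4}}\ \sup_\beta|\partial_\beta\HH_2(\beta;\alpha)-\partial_\beta\HH_2^\circ(\beta;\alpha^\star)|\prec Th^{1/4}.\label{app2}
\end{gather}
Since $\sqrt{T/N}=h^{1/4}$, the proposition follows with $\epsilon_n=R^C(nh^{3/2})^{1/2}$. We work on the event of Lemma \ref{lem:pilot}(ii). There $\hat x_j=z_j+\mu-\hat\mu$ in every term with non-zero weight.

The array $h^{1/2}(1+\sum_l|\bar U_{j,l}|^2)$ is small. By Lemmas \ref{lem:small} and \ref{lem:nuis} and by \eqref{Slower}, replacing $(\hat\mu,\hat D,\hat V)$ by $(\mu,D_n,V_n)$ changes $\partial_\alpha\HH_1$ by $\prec T$, uniformly in $\alpha$. What remains of the difference in \eqref{app1} is
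\[
-\frac12\sum_j\sum_l\chi_j\,\partial_\alpha S_l(z_j,\alpha)^{-1}\big[\bar U_{j,l}^{\otimes2}-(U^\circ_{j,l})^{\otimes2}\big].
\]
The coefficients and their $\alpha$-derivatives are tame. Lemmas \ref{lem:spectral} and \ref{lem:small} give \eqref{app1}.

The array $h^{1/4}(|z_{j+1}-z_j|+\Delta)$ is small. So replacing $\hat\mu$ by $\mu$ changes $\partial_\beta\HH_2$ by $\prec Th^{1/4}$, uniformly in the parameters. Put $G_j:=\chi_j\partial_\beta b(z_j,\beta)^\top A(z_j,\alpha)^{-1}$ and
\[
r_j:=\int_{j\Delta}^{(j+1)\Delta}\big(\bar b_t-b(z_j)\big)\dd t+\int_{j\Delta}^{(j+1)\Delta}\big(\bar a_t-a(z_j)\big)\dd w_t .
\]
After this replacement, $\partial_\beta\HH_2(\beta;\alpha)-\partial_\beta\HH_2^\circ(\beta;\alpha)$ becomes
\[
\sum_jG_j(r_j+e_{j+1}-e_j)=\sum_jG_jr_j-\sum_{j=2}^{k-2}(G_j-G_{j-1})e_j+G_{k-2}e_{k-1}-G_1e_1 .
\]
The boundary terms are $\prec\sqrt Th^{1/4}$ by Lemma \ref{lem:pilot}(i). By the same lemma, \eqref{taylor} and the BDG inequality, the variables $G_jr_j$ and $(G_j-G_{j-1})e_j$ have, given $\cH_{j-2}$, $L^q$-norm $O(qh^{1/4})$, $L^4$-norm $O(h^{1/2})$ and mean $O(h^{3/4})$. For the mean of the second variable, condition first on $\cH_j$. After division by $h^{1/4}$ both arrays are therefore small, and so are their derivatives in the parameters. By Lemma \ref{lem:small} the display is $\prec Th^{1/4}$, uniformly in $(\alpha,\beta)$.

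Finally, the summands of $\partial_\alpha\partial_\beta\HH_2^\circ$ and their derivatives are small, so $\sup|\partial_\alpha\partial_\beta\HH_2^\circ|\prec T$. Moving $\alpha$ to $\alpha^\star$ thus costs $\prec Th^{1/4}$. This proves \eqref{app2}.
\end{proof}

We need an estimate for quadratic forms. Let $F_l$ be symmetric $\cH_j$-measurable matrices, write $S_l=S_l(z_j,\alpha^\star)$, and put
\begin{equation}\label{Qdef}
Q:=\frac12\sum_lF_l\big[(S_l^{-1/2}U^\circ_{j,l})^{\otimes2}-\mathrm{Id}\big],\qquad v:=\sum_l\|F_l\|^2 .
\end{equation}
The fourth conditional cumulants of $(U^\circ_{j,l})_l$ come from the noise alone. They are $O(1/p)$, because $|c_l(i)|^2\le2/p$. Also $\|Q\|_{q|j}\lesssim q\sqrt v$ by Lemma \ref{lem:spectral}. Hence there is $C_1$ such that, with deterministic and uniform $o(1)$ terms,
\begin{equation}\label{mgf}
\E_jQ^2=\big(\tfrac12+o(1)\big)v,\qquad\text{and}\qquad\log\E_je^Q=\big(\tfrac14+o(1)\big)v\quad\text{if }v\le R^{-C_1}.
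\end{equation}
For the second formula, note that the terms of order at least three in the exponential series add up to $O(v^{3/2})$.

\begin{lemma}\label{lem:lan}
Let $\Upsilon_i:=\partial\ell_i(0)$ and $\Upsilon:=(\Upsilon_1,\Upsilon_2)$.
\begin{enumerate}
\item[(a)] $\Upsilon$ is bounded in $L^2$ and converges in law to $N(0,\Gamma)$.
\item[(b)] $-\partial^2\ell_i(0)\to\Gamma_i$ in $L^1$.
\item[(c)] $\|\sup_u|\partial^3\ell_i(u)|\|_T\lesssim T^{-1/2}$.
\end{enumerate}
In particular, $L_i(s):=\sup_{u\in\mathbb U_i,|u|\le s}|\partial\ell_i(u)|$ satisfies $\E L_i(s)\le C(1+s)^2$.
\end{lemma}

\begin{proof}
Put $\mathcal I_{2,n}:=\mathcal I_2$ and $\mathcal I_{1,n}(z)[v^{\otimes2}]:=\frac1{2R}\sum_l\tr\{(S_l^{-1}\partial_\alpha S_l[v])^2\}(z,\alpha^\star)$. The latter is a Riemann sum. By \eqref{Slower} it is bounded by $C(1+|z|)^C$ and converges to $\mathcal I_1$ locally uniformly. The $z_j$ have bounded moments of every order, since $|z_j|\le|X_{(j-1)\Delta}|+\sqrt d$. Moreover $\E|z_j-X_t|\to0$, uniformly in $j$ and in $t$ from block $j$. Thus [A1](iii)--(iv) give
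\begin{equation}\label{erg}
\frac1k\sum_j\chi_j^m\,\mathcal I_{i,n}(z_j)\to\Gamma_i\quad\text{in }L^1,\qquad m=1,2 .
\end{equation}

The scores are the $(\cH_j)$-martingale sums
\begin{align*}
\Upsilon_1&=\frac1{2\sqrt N}\sum_j\chi_j\sum_l\big(S_l^{-1}(\partial_\alpha S_l)S_l^{-1}\big)\big[(U^\circ_{j,l})^{\otimes2}-S_l\big],\\
\Upsilon_2&=\frac1{\sqrt T}\sum_j\chi_j\big(\partial_\beta b^\top A^{-1}a\big)(z_j)\,w_{[j]} .
\end{align*}
By \eqref{mgf}, the quadratic form of the predictable covariance of $\Upsilon_i$ is $1+o(1)$ times that of the left side of \eqref{erg} with $m=2$. The cross covariance is zero, because odd Gaussian moments vanish and the $\psi_i(0)$ are centred and independent of $w$. Each summand has conditional $L^q$-norm $O(q/\sqrt k)$, which gives Lyapunov's condition. The martingale central limit theorem proves (a).

The matrix $-\partial^2\ell_i(0)$ is the sum of two terms. One is $1+o(1)$ times the left side of \eqref{erg} with $m=1$. The other is a martingale sum $\mathcal M_i$ with $\|\mathcal M_i\|_2\lesssim T^{-1/2}$. This proves (b).

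The summands of $h^{1/2}\partial_\alpha^m\HH_1^\circ$ and of $\partial_\beta^m\HH_2^\circ$, $m=3,4$, form small arrays. So (c) follows from Lemma \ref{lem:small}. The bound on $\E L_i(s)$ follows from (a)--(c) by Taylor's formula.
\end{proof}

In the next lemma the constants contain no power of $R$. This is possible because the martingale part of $\ell_i$ is compared with its own compensator.

\begin{lemma}\label{lem:point}
There are $\gamma_0,c_0>0$ such that, for $i=1,2$ and all $u\in\mathbb U_i$,
\[
P\big[\{\ell_i(u)\ge-\gamma_0|u|^2\}\cap\Omega_n\big]\le\exp\big(-c_0(|u|^2\wedge\sqrt N)\big).
\]
\end{lemma}

\begin{proof}
We find a number $t>0$ and a random variable $\mathcal K$ such that
\begin{equation}\label{super}
\E\exp\big(t(\ell_i(u)+\mathcal K/2)\big)\le1,\qquad\mathcal K\ge4\gamma_0|u|^2\ \text{ on }\Omega_n .
\end{equation}
The probability in the lemma is then at most $\exp(-t\gamma_0|u|^2)$.

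Let $i=2$ and $\beta=\beta^\star+u/\sqrt T$. Put
\[
\mathcal K:=\frac\Delta2\sum_j\chi_jA(z_j)^{-1}\big[(b(z_j,\beta)-b(z_j))^{\otimes2}\big].
\]
Then $\ell_2(u)+\mathcal K$ is a sum of conditionally Gaussian martingale differences, with total conditional variance at most $2\mathcal K$. So the first part of \eqref{super} holds with $t=1/2$. The second part follows from Lemmas \ref{lem:balls}(i) and \ref{lem:pilot}(ii), since $\chi=1$ on the balls $B(x_s,2\sigma)$.

Let $i=1$ and $\alpha=\alpha^\star+u/\sqrt N$. Define $Q_j$ and $v_j$ by \eqref{Qdef} with $F_l=\mathrm{Id}-S_l^{1/2}S_l(z_j,\alpha)^{-1}S_l^{1/2}$. Then
\[
\ell_1(u)=\sum_j\chi_j(Q_j-\kappa_j),\qquad\kappa_j:=-\frac12\sum_l\big(\tr F_l+\log\det(\mathrm{Id}-F_l)\big).
\]
Put $\mathcal K:=\sum_j\chi_j\kappa_j$. Since $x-\log(1+x)\ge x^2/(2+2|x|)$ for $x>-1$,
\begin{equation}\label{KL}
\kappa_j\ge\sum_l\frac{\|F_l\|^2}{4(1+\|F_l\|)}\ge\frac{v_j}{4(1+\sqrt{v_j})}.
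\end{equation}
Suppose $z_j$ lies in one of the balls $B(x_s,2\sigma)$ and $l\le R$. Then $\lambda_l\le\pi$, and the eigenvalues of $S_l(z_j,\cdot)$ lie in a fixed compact subset of $(0,\infty)$. The $l$-th term in \eqref{KL} is then at least $c\|A(z_j,\alpha)-A(z_j)\|^2$. On $\Omega_n$ it follows that $\mathcal K\ge ckR|\alpha-\alpha^\star|^2\ge4\gamma_0|u|^2$.

We have $v_j\lesssim|\alpha-\alpha^\star|^2$. Take $C_2$ large. Let $t:=1/8$ if $|\alpha-\alpha^\star|\le R^{-C_2}$, and $t:=R^{-C_2}$ otherwise. In both cases $t^2v_j\le R^{-C_1}$, and $tv_j\le\kappa_j$ by \eqref{KL}. Thus \eqref{mgf} gives
\[
\log\E_j\exp(t\chi_jQ_j)\le\tfrac12t^2\chi_jv_j\le\tfrac12t\chi_j\kappa_j ,
\]
which proves the first part of \eqref{super}. In the second case $t|u|^2\ge NR^{-3C_2}\ge\sqrt N$, so the stated bound holds in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(1) It is enough to consider large $n$ and large $r$. For $s\ge r$ put
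\[
\tau_s:=s^2\wedge\sqrt N,\qquad\delta_s:=\exp\big(-c_0\tau_s/(2m_i)\big).
\]
The shell $\{u\in\mathbb U_i:s\le|u|\le s+1\}$ contains a $\delta_s$-net of at most $Cs^{m_i}\delta_s^{-m_i}$ points. Suppose that $\ell_i(u)<-\gamma_0|u|^2$ on the net and that $\delta_sL_i(s+1)\le1$. As $\mathbb U_i$ is convex, we then have $\ell_i(u)\le1-\gamma_0s^2<-\gamma_0|u|^2/2$ on the whole shell. By Lemmas \ref{lem:lan} and \ref{lem:point}, the probability that $\Omega_n$ occurs and the supposition fails is at most $Cs^{m_i+2}\delta_s$.

Only $s\le C\sqrt N$ can occur, and for such $s$ we have $\tau_s\ge\tau_r/2+s/C$. Summing over $s=r,r+1,\dots$ gives
\[
P\Big[\Big\{\sup_{u\in\mathbb U_i,|u|\ge r}\big(\ell_i(u)+\tfrac12\gamma_0|u|^2\big)\ge0\Big\}\cap\Omega_n\Big]\le Ce^{-c\tau_r}\le Ce^{-cr^2}+Ce^{-cT}.
\]
On $\Omega_n$, Proposition \ref{prop:approx} gives $\log\ZZ_{1,n}(u)\le\ell_1(u)+|u|$. Since $P[\Omega_n^c]\le C\rho_n$, the inequality for $\ZZ_{1,n}$ follows with $\gamma=\gamma_0/4$. It implies the bound for the ML-type estimator, at which $\ZZ_{1,n}\ge1$.

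For the Bayes-type estimator, suppose that $\ZZ_{1,n}(u)\le e^{-\gamma|u|^2}$ for $|u|\ge r$. Then
\[
|u_{1,n}|\le r+Ce^{-\gamma r^2/2}\Big(\int_{\mathbb U_1}\ZZ_{1,n}(u)\,\dd u\Big)^{-1}.
\]
Let $s:=\exp(-\gamma r^2/(2m_1))$. Outside an event of probability $Cs$ we have $s(L_1(1)+1)\le1$. On $\Omega_n$ this gives $\ZZ_{1,n}(u)\ge e^{-1}$ for $|u|\le s$. The integral is then at least $ce^{-\gamma r^2/2}$, and so $|u_{1,n}|\le r+C$. This completes the case $i=1$.

In particular $P[|u_{1,n}|>\sqrt T]\le C\rho_n$. Proposition \ref{prop:approx} therefore applies to $\ZZ_{2,n}$ outside an event of probability $C\rho_n$, and the same arguments settle $i=2$. For $i=2$ the events in question are empty when $r>C\sqrt T$. So under [E] the term $e^{-cT}$ is absorbed in $Ce^{-cr^2}$ after decreasing $c$.

(2) By Proposition \ref{prop:approx} and Lemma \ref{lem:lan},
\[
\log\ZZ_{i,n}(u)=\Upsilon_i[u]-\tfrac12\Gamma_i[u^{\otimes2}]+o_P(1),
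\]
uniformly on compact sets. By (1), with probability close to one for large $r$, the region $|u|\ge r$ does not contain the maximiser and contributes at most $Ce^{-\gamma r^2/2}$ to the Bayes integrals. Hence $u_{i,n}=\Gamma_i^{-1}\Upsilon_i+o_P(1)$ for both types of estimator, and convergence in law follows.

Under either horizon condition we may take $\rho_n\le C(L)n^{-L}$ for any $L$. The events in (1) are empty for $r>C\sqrt n$, so their probabilities are at most $C(L)r^{-L}$. This gives \eqref{PLDI}, because $\gamma r^2\ge r$ for large $r$. It also bounds all moments of $u_{i,n}$. Under [E], (1) gives moreover $\sup_n\E\exp(4c|u_{2,n}|^2)<\infty$ for small $c$. By H\"older's inequality $f(u_{1,n},u_{2,n})$ is uniformly integrable.

Now let $\E|\varepsilon_0|^4<\infty$. Let $Z_i$ be the $i$-th summand of $2n\hat\Lambda_n$, and put $x_i:=|X_{ih}-X_{(i-1)h}|$. Given $X$, the $Z_i$ are $1$-dependent and bounded by $\sqrt n$, and
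\[
\E[\|Z_i\|^2|X]\le C(1+x_i^4),\qquad\|\E[Z_i|X]-2\Lambda\|\le x_i^2+C(1+x_i^4)/\sqrt n .
\]
Rosenthal's inequality, $\|x_i\|_q\le C(q)\sqrt h$ and $\sqrt nh\to0$ show that $u_{0,n}$ is bounded in every $L^q$. With probability tending to one no term is truncated. Expanding the squares then gives
\[
u_{0,n}=n^{-1/2}\sum_j\sum_{i\in I_j}d_i+o_P(1),
\]
since the terms involving $X$ have $L^1$-norm at most $C(\sqrt nh+\sqrt h)$.

The leading term is an $(\cH_j)$-martingale sum whose predictable covariance tends to $W$. Lindeberg's condition holds: the variables $|p^{-1/2}\sum_{i\in I_j}d_i|^2$ are identically distributed, have constant mean, and converge in law to a limit with the same mean, so they are uniformly integrable. The predictable covariance with $\Upsilon_2$ is zero. For $\Upsilon_1$, take $i,i',i''\in I_j$. The conditional mean of a product of components of $d_i$, $\psi_{i'}(0)$ and $\psi_{i''}(0)$ vanishes unless $i',i''\in\{i-1,i\}$. Each block thus contributes $O(1/\sqrt{nN})$, and the total is $O(k/\sqrt{nN})=O(h^{1/4})$. The martingale central limit theorem gives the joint convergence in law, and the moment bounds complete the proof of (2).

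(3) Write $r=r_n$. Call a sequence of events \emph{rare} if their probabilities are at most $\exp(-T/R^C)$ for some $C$ and large $n$. Note that $R^Cr^2/T\to0$ for every $C$. Under [E], the complement of $\Omega_n\cap\{|u_{1,n}|\le\sqrt T\}$ is rare. Fix $\epsilon>0$.

First, the two sides of \eqref{erg} differ by more than $\epsilon$ only on a rare event. Indeed, $G:=\chi^m\mathcal I_{i,n}$ is tame, $G(\bar X_t)=G(X_t)$, and $\nu(G)\to\Gamma_i$. The array $h^{1/4}y_j^*$ is small, so $k^{-1}\sum_jG(z_j)-\nu_T(G)\prec h^{1/4}$. It remains to apply \eqref{hoeff} to the entries of $G/R^C$.

Secondly, each entry $\mathcal M$ of $\mathcal M_i$ satisfies $\E e^{s\mathcal M}\le\exp(R^Cs^2/T)$ for $|s|\le T$. This follows from \eqref{mgf} for $i=1$ and from conditional normality for $i=2$. So the event $\|\mathcal M_i\|>\epsilon$ is rare. Combine these facts with Lemma \ref{lem:lan}(c) and Proposition \ref{prop:approx}. For any fixed $K,\epsilon>0$ we obtain, outside a rare event,
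\begin{equation}\label{quad}
\sup_{|u|\le Kr}\Big|\log\ZZ_{i,n}(u)-\Upsilon_i[u]+\tfrac12\Gamma_i[u^{\otimes2}]\Big|\le\epsilon r^2 .
\end{equation}

Next fix $x\in\R^{m_1+m_2}$. Let $\upsilon_j$ be the summands of $x^\top\Upsilon$, and put $\Psi:=\sum_j\log\E_je^{r\upsilon_j}$. Since $\|\upsilon_j\|_{q|j}\lesssim q/\sqrt k$,
\[
0\le\Psi\lesssim r^2,\qquad\Psi=\frac{r^2}2\sum_j\E_j\upsilon_j^2+O(r^3/\sqrt k).
\]
Hence $|\Psi/r^2-\frac12\Gamma[x^{\otimes2}]|\le\epsilon$ outside a rare event. The variable $\exp(rx^\top\Upsilon-\Psi)$ has mean one. The same facts for $2x$ give $\E\exp(2rx^\top\Upsilon)\le\exp(R^Cr^2)$. By the Cauchy--Schwarz inequality, a rare event contributes $o(1)$ to the means of $\exp(rx^\top\Upsilon)$ and $\exp(rx^\top\Upsilon-\Psi)$. It follows that
\[
r^{-2}\log\E\exp(rx^\top\Upsilon)\to\tfrac12\Gamma[x^{\otimes2}].
\]
By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $\Gamma^{-1}\Upsilon/r$ satisfies the asserted large deviation principle.

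Finally put $u^*:=\Gamma_i^{-1}\Upsilon_i$, and take $K$ large and $\epsilon$ small. For large $n$, outside an event of probability $Ce^{-cK^2r^2}$, three things hold: $|u^*|\le Kr/2$, the bound \eqref{quad}, and $\ZZ_{i,n}(u)\le e^{-\gamma|u|^2}$ for $|u|\ge Kr$. Let $z_*$ be the minimum of $\ZZ_{i,n}$ on the unit ball about $u^*$. By \eqref{quad}, $z_*\ge ce^{-\epsilon r^2}$. Also $\ZZ_{i,n}(u)\le e^{-\epsilon r^2}z_*$ whenever $|u|\le Kr$ and $|u-u^*|\ge C\sqrt\epsilon\,r$, where $C$ depends only on $\Gamma$. So the maximiser and the posterior mean both lie within $C\sqrt\epsilon\,r+o(1)$ of $u^*$. As $K$ and $\epsilon$ are arbitrary, $(u_{1,n},u_{2,n})/r$ and $\Gamma^{-1}\Upsilon/r$ are exponentially equivalent. They therefore satisfy the same large deviation principle \cite[Theorem 4.2.13]{DZ}.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
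(1) The coefficients are smooth, $A$ is bounded and at least one, and the drift is linear and mean-reverting. So [A1], [A2] and [E] hold. The invariant density is positive, which gives [A3].

Construct the data for $\alpha=1$ and $\alpha=2$ from the same Wiener process and the same noise. They coincide on the event that the solution of $\dd Z_t=-2Z_t\,\dd t+\dd w_t$, $Z_0=0$, stays in $[-1,1]$ up to time $T_n$. By the Markov property this event has probability at least $q^{\lceil T_n\rceil}$, where
\[
q:=\inf_{|x|\le1/2}P_x\Big[\sup_{t\le1}|Z_t|\le1,\ |Z_1|\le\tfrac12\Big]>0 .
\]
On this event $\check\alpha_n$ is at distance at least $1/2$ from one of the two values. This proves the lower bound. If the $L$-th moments are bounded, then $N_n^{L/2}e^{-CT_n}$ is bounded. Since $N_n=\sqrt{nT_n}\ge\sqrt n$, we get $\liminf T_n/\log n\ge L/(4C)$ for every $L$.

(2) In this part $p,\Delta,k$ are the block parameters of \cite{NU18}, and $\bar Y_0,\dots,\bar Y_{k-1}$ are the block means. In the present model $\beta_n^{\mathrm{NU}}$ is the projection on $[1,3]$ of
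\[
-\frac{\sum_{j=1}^{k-2}\bar Y_{j-1}(\bar Y_{j+1}-\bar Y_j)}{\Delta\sum_{j=1}^{k-2}\bar Y_{j-1}^2}.
\]
Consider the event $\{\sum_{j\ge1}\bar Y_j^2\le n^2,\ |\bar Y_0-\varepsilon_0/p|\le n\}$. It is independent of $\varepsilon_0$, and its probability tends to one. If it occurs and $|\varepsilon_0|>2n^4$, then $|\bar Y_0|\ge n^3$. Since $\Delta\ge1/n$, the ratio then has modulus at most $n(2n|\bar Y_0|+2n^2)/\bar Y_0^2\le4/n$. Thus $\beta_n^{\mathrm{NU}}=1$, which proves the inequality.

If $T_n\ge n^\epsilon$ and all moments are bounded, then $P[|\varepsilon_0|>2n^4]$ decays faster than any power of $n$. So the noise has all moments. For symmetrised log-normal noise this probability is at least $\exp(-C\log^2n)$. This contradicts a bound $Ce^{-cr^2}$ at $r=\sqrt{T_n}$.
\end{proof}

\end{document}
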